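# Optimal Learning-Rate Geometry under μP at Every Depth and Horizon

Claude

*Autonomous unpublished manuscript*

**Generic Uniqueness, Irreducibility, and the Rank-Two Threshold**

## Abstract

Learning-rate transfer theorems for deep linear μP networks assume that the infinite-width loss has a unique minimizer in the learning rate. Feng showed that this holds generically for two trained matrices, two gradient steps, and positive-definite Gram matrices. We prove it for every depth $L$, every number of steps $t$, and every Gram rank at least two. For almost every dataset with at least two samples and two input dimensions, the limiting optimal learning rate is unique and nondegenerate for all $L$ and $t$ simultaneously. For given $L,t$, generic labels already suffice unless the set of positive Gram eigenvalues is, up to scale, one of finitely many. The rank condition is sharp whenever $L,t\ge2$. The main step shows that the derivative of the limiting loss, whose degree grows exponentially in $t$, is irreducible on data with two spectral modes.

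## 1 Introduction

Under the maximal-update parametrization (μP), a learning rate tuned on a narrow network is reused on a wide one [15, 16]. For deep linear networks, Hayou [7] proved that the tuned learning rate converges with width after any fixed number of steps, provided the limiting loss has a unique minimizer. The $n^{-1/2}$ convergence rate in the width $n$ also requires positive curvature at that minimizer [6, 14].

Uniqueness can fail. Feng [5] analyzed $L=2$ trained matrices and $t=2$ steps, where the limiting loss has degree ten. That paper gives full-rank datasets with three global minimizers, and its main theorem shows that uniqueness is nevertheless generic among positive-definite data. The proof evaluates one discriminant at one dataset by exact arithmetic. Larger $L$ and $t$, and singular Gram matrices, are left open. The singular case includes every dataset with more samples than input dimensions.

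A finite computation cannot cover all pairs $(L,t)$. Moreover, the degree of the loss grows like $(2L-1)^t$, so exponentially many critical values must be kept apart. Does generic uniqueness survive this growth, and how large must the rank of the data be?

**Main contributions.** Generic uniqueness survives, and rank two is enough.

1. For all $L,t\ge2$, the derivative of the limiting loss is irreducible on the family of data with two spectral modes. Its complex critical values on that family are generically distinct (Theorem 5.2).
2. The limiting optimal learning rate is therefore generically unique and nondegenerate on every rank stratum $r\ge2$. With finitely many exceptional eigenvalue sets up to scale, the inputs may be held fixed (Theorem 5.3).
3. On rank-one data, uniqueness fails for all $L,t\ge2$ (Theorem 6.1).
4. The uniqueness and curvature hypotheses of the compact transfer theorems hold for almost every dataset (Corollary 7.1).

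Feng's genericity theorem is the case $L=t=2$, $r=m$ of Theorem 5.3(b). Our proofs use no computer calculation.

## 2 Related work and positioning

**Learning-rate transfer and its rate.** Ghosh, Wu and Bietti [6] relate the usefulness of transfer to convergence rates in width. Wen et al. [14] prove a central limit theorem for Tensor Programs and derive fixed-horizon rates for polynomial networks. Like [7], these works start from a limiting loss with a unique minimizer. Sakai and Imaizumi [11] treat growing horizons with one trained matrix, where the loss is convex in the learning rate. We establish uniqueness in the nonconvex range $L,t\ge2$.

**Argmin geometry.** The closest work is [5]. The critical-value discriminant, the criterion in Theorem 5.1, and the mechanism behind Theorem 6.1 come from that paper. Our contribution is the nonvanishing of the discriminant for all $L$ and $t$, already in rank two. Pang et al. [9] use exact two-step dynamics for a different question, the balance of learning rates between layers.

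**Exact deep-linear dynamics.** Chizat et al. [2] describe the width limit as gradient descent on a deterministic infinite linear network; see also [1]. Proposition 4.1 is a version of that description with frozen outer layers, written on the Fock space of free probability [8, 13]. The two-step output term of degree $3L-1$ was observed in [7].

**Algebraic tools.** We use the classical methods of leading forms and Newton polygons. Lemma B.1 resembles the trace test for irreducibility [12]. The $p$-adic step in Appendix C.4 is in the spirit of arithmetic transversality proofs in polynomial dynamics [3, 4].

## 3 Problem setup

For inputs $x_1,\dots,x_m\in\mathbb R^d$ and labels $y\in\mathbb R^m$, let

$$f_n(x)=V^\top W_L\cdots W_1W_0x. \tag{1}$$

The entries of $W_0\in\mathbb R^{n\times d}$, $W_\ell\in\mathbb R^{n\times n}$ and $V\in\mathbb R^n$ are initially independent centered Gaussians with variances $d^{-1}$, $n^{-1}$ and $n^{-2}$. We train $W_1,\dots,W_L$ by simultaneous full-batch gradient descent on $\frac1{2m}\sum_i(f_n(x_i)-y_i)^2$ with learning rate $\eta$. The loss after $t$ steps is $\mathcal L_n^{(t)}(\eta)$. This is the model of [5, 7].

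Let $X$ have rows $x_i^\top/\sqrt d$, and put

$$K=XX^\top,\quad \Sigma=X^\top X,\quad b=X^\top y,\quad z=\frac\eta m,\quad \mu_j=y^\top K^jy=\langle b,\Sigma^{j-1}b\rangle\quad(j\ge1). \tag{2}$$

Write $U=\sqrt{d/n}\,W_0$, $v=\sqrt n\,V$ and $W_{k:j}=W_k\cdots W_j$. Empty products equal the identity. Define

$$q_j=W_{L:j+1}^\top v,\qquad \beta=U^\top q_0,\qquad g=z(b-\Sigma\beta).$$

The output vector is $X\beta$, and one gradient step is

$$W_\ell\longmapsto W_\ell+q_\ell\,(W_{\ell-1:1}Ug)^\top,\qquad 1\le\ell\le L. \tag{3}$$

We write $\beta_s,g_s$ for the values after $s$ steps. A minimizer is *nondegenerate* if the second derivative there is positive.

If $L=1$ or $t=1$, the limiting loss is $\|(\mathrm{Id}-LzK)^ty\|^2/(2m)$. For $Ky\neq0$ this is a nonconstant convex polynomial with a unique minimizer. From now on, $L,t\ge2$.

## 4 Exact multistep learning-rate landscape

### 4.1 The infinite-width model

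Let $\mathcal F$ have as an orthonormal basis the finite words in the letters $1^\pm,\dots,L^\pm$, including the empty word $\Omega$. Let $\mathsf a_{\ell^\pm}$ append the letter $\ell^\pm$, and set

$$C_\ell=\mathsf a_{\ell^+}+\mathsf a_{\ell^-}^\top. \tag{4}$$

These operators act on the first factor of $\mathcal F\otimes(\mathbb R^d\oplus\mathbb Re_*)$, where $e_*$ is a unit vector orthogonal to $\mathbb R^d$. The *limit model* is (3), started from

$$W_\ell=C_\ell,\qquad Ug=\Omega\otimes g,\qquad v=\Omega\otimes e_*.$$

All vectors that arise have finite support. The recursion therefore also makes sense when $z,\Sigma,b$ have entries in a commutative ring, with $\langle\cdot,\cdot\rangle$ bilinear. In the limit model, put

$$P(z)=\langle\beta_t,\Sigma\beta_t\rangle-2\langle b,\beta_t\rangle,\qquad
\mathcal L_\infty^{(t)}(mz)=\frac{\|y\|^2+P(z)}{2m}. \tag{5}$$

**Proposition 4.1 (Coefficient convergence).** *The loss $\mathcal L_n^{(t)}$ is a polynomial whose degree is bounded independently of $n$. Its coefficients converge almost surely to those of $\mathcal L_\infty^{(t)}$, with errors $O_{\mathbb P}(n^{-1/2})$.*

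*Proof sketch.* Each coefficient is a fixed polynomial in finitely many Gaussian bilinear forms, whose limits are given by (4). See Appendix A.1. □

Quantities without a width subscript now refer to the limit model.

### 4.2 Chain expansion

Define

$$S_j=\langle q_j,q_j\rangle,\qquad A_k=U^\top W_{k:1}^\top W_{k:1}U,\qquad
\tau_{k,j}=U^\top W_{k:1}^\top W_{k:j+1}q_j\quad(1\le j\le k<L). \tag{6}$$

Thus $S_L=1$, $A_0=\mathrm{Id}$ and $\tau_{k,k}=\beta$. We call the scalars $\langle\tau_{k,j},g\rangle$ *links*. A *chain* is a nonempty set $I=\{\ell_1<\dots<\ell_r\}\subset\{1,\dots,L\}$. With all quantities evaluated at step $s$, put

$$\operatorname{wt}_s(I)=S_{\ell_r}\prod_{i=1}^{r-1}\langle\tau_{\ell_{i+1}-1,\ell_i},g_s\rangle,\qquad
\kappa_s=\sum_I\operatorname{wt}_s(I). \tag{7}$$

**Proposition 4.2 (Reduction to moments).** *We have $\beta_0=0$, $\kappa_0=L$ and*

$$\beta_{s+1}=\beta_s+\sum_I\operatorname{wt}_s(I)\,A_{\min I-1}\,g_s. \tag{8}$$

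*Moreover, $y-X\beta_s=R_s(K)y$ for a polynomial $R_s(\lambda)=1+\dots+c_s\lambda^s$ with coefficients in $\mathbb Z[z,\mu_1,\dots,\mu_{2s-2}]$, where*

$$c_0=1,\qquad c_{s+1}=-z\kappa_sc_s. \tag{9}$$

*For $s\ge1$, the polynomial $\kappa_s\in\mathbb Z[z,\mu_1,\dots,\mu_{2s}]$ has degree $L-1$ in $\mu_{2s}$, with leading coefficient $(-zc_s^2)^{L-1}$. Finally, $P-c_t^2\mu_{2t}\in\mathbb Z[z,\mu_1,\dots,\mu_{2t-1}]$.*

*Proof sketch.* A chain records the layers that contribute their rank-one update to the product of the new matrices. The remaining claims follow by induction. See Appendix A.2. □

### 4.3 Polynomial geometry

**Proposition 4.3 (Degree and extreme coefficients).** *The degree of $P$ in $z$ is*

$$D=\frac{(3L-2)(2L-1)^{t-1}-L}{L-1}, \tag{10}$$

*and*

$$[z^D]P=L^{2(2L-1)^{t-1}}\,\mu_{2t}\prod_{j=1}^{t-1}\mu_{2j}^{\,2(L-1)(2L-1)^{t-1-j}},\qquad P'(0)=-2Lt\mu_1. \tag{11}$$

*Proof sketch.* For large $z$, the full chain dominates (8) from the second update on. See Appendix A.3. □

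If $Ky\ne0$, every $\mu_j$ is positive. The loss then attains its minimum over $[0,\infty)$, and does so only at positive critical points. For $L=t=2$, (10) gives the degree ten found in [5].

### 4.4 Spectral reduction

Let $\lambda_a$ be the distinct positive eigenvalues of $K$, with spectral projectors $\Pi_a$, and put $w_a=\lambda_a\|\Pi_ay\|^2$. Then $\mu_j=\sum_aw_a\lambda_a^{j-1}$. We call a pair $(\lambda_a,w_a)$ with $w_a\neq0$ a *mode*.

Data with one mode $(\lambda,w)$ have the same polynomial $P$ as the *scalar model* $d=1$, $\Sigma=\lambda$, $b^2=w$. In that model put $r_s=R_s(\lambda)$ and $\Theta_s=\sum_I\operatorname{wt}_s(I)A_{\min I-1}$. Then

$$g_s=zbr_s,\qquad r_1=1-Lz\lambda,\qquad r_{s+1}=(1-z\lambda\Theta_s)r_s,\qquad P=\frac w\lambda(r_t^2-1). \tag{12}$$

## 5 Generic uniqueness

### 5.1 Critical-value discriminant

Following [5], define

$$\Delta_{L,t}=\operatorname{disc}_Y\operatorname{Res}_z\big(P'(z),\,Y-P(z)\big)\in\mathbb Z[\mu_1,\dots,\mu_{2t}]. \tag{13}$$

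Through (2), this is also a polynomial in $(K,y)$.

**Theorem 5.1 (Critical-value criterion).** *If $Ky\neq0$ and $\Delta_{L,t}(K,y)\ne0$, then $\mathcal L_\infty^{(t)}$ has a unique global minimizer on $[0,\infty)$. It is positive and nondegenerate.*

*Proof.* The leading coefficient of $P$ is nonzero. Hence the resultant is a nonzero multiple of $\prod_\zeta(Y-P(\zeta))$, where $\zeta$ runs over the complex roots of $P'$ with multiplicity. Its discriminant is nonzero exactly when these roots are simple and have distinct values of $P$. By Proposition 4.3, global minimizers exist and are positive roots of $P'$. □

### 5.2 Irreducibility on two modes

**Theorem 5.2 (Two modes suffice).** *Let $L,t\ge2$, and substitute*

$$\mu_j=w_1\lambda_1^{j-1}+w_2\lambda_2^{j-1} \tag{14}$$

*with indeterminates $\lambda_1,\lambda_2,w_1,w_2$. Then $P'(z)$ is irreducible over $\mathbb Q(\lambda_1,\lambda_2,w_1,w_2)$, and $\Delta_{L,t}$ is a nonzero polynomial in these four variables.*

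*Proof sketch.* The moment $\mu_{2t}$ occurs exactly once in the leading coefficient (11). If $P'$ factored, one factor would have a leading coefficient free of $\mu_{2t}$. Sending $\lambda_2\to\infty$ at suitable rates shows that the restriction of this factor to the scalar model divides both $\partial_z(r_t^2)$ and $\partial_z(c_t^2)$. The same limits show that it has a component of one of two explicit types.

We exclude the first type at the learning rate where the scalar model fits the data in one step. We exclude the second by Chebyshev identities and a $p$-adic estimate.

Finally, exactly one critical value diverges as $\mu_{2t}\to0$, so it is attained at only one critical point. By irreducibility, the same is true of every critical value. The full proof is in Appendix C. □

### 5.3 Generic uniqueness theorem

For $1\le r\le m$, let

$$\mathcal P_{m,r}=\{(K,y):K\succeq0,\ \operatorname{rank}K=r,\ y\in\mathbb R^m\}.$$

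This is a connected real-analytic manifold, which we equip with its volume measure. Call $(K,y)$ *regular* if $Ky\ne0$ and $\Delta_{L,t}(K,y)\neq0$.

**Theorem 5.3 (Generic uniqueness at every depth and horizon).** *Let $L,t\ge2$. At every regular dataset, the limiting optimal learning rate is unique, positive and nondegenerate. Regularity is generic in the following senses.*

*(a) Fixed inputs. There is a finite set $\mathcal E_{L,t}$ of positive algebraic numbers, independent of $m$ and $d$, with the following property. Suppose that $K\succeq0$ has two positive eigenvalues whose ratio is not in $\mathcal E_{L,t}$, or has at least $2t$ distinct positive eigenvalues. Then $(K,y)$ is regular for all $y$ outside a proper algebraic subset of $\mathbb R^m$.*

*(b) Fixed rank. For every $2\le r\le m$, the regular points of $\mathcal P_{m,r}$ form a nonempty relatively Zariski-open set. This set is open, dense and of full measure in $\mathcal P_{m,r}$.*

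*(c) Literal datasets. For all $m,d\ge2$, Lebesgue-almost every $(X,y)\in\mathbb R^{m\times d}\times\mathbb R^m$ is regular for all $L,t\geq2$ simultaneously.*

*Proof sketch.* Labels supported on two eigenvectors of $K$ realize the family (14). See Appendix A.4. □

By (a), only finitely many sets of positive eigenvalues can be exceptional, up to a common scale. A single transcendental eigenvalue ratio rules out an exception for all $L$ and $t$ at once.

## 6 Structured nonuniqueness

**Theorem 6.1 (One mode is never enough).** *Let $L,t\ge2$, and suppose that $(K,y)$ has exactly one mode $(\lambda,w)$. Then $\mathcal L^{(t)}_\infty$ has a global minimizer at $m/(L\lambda)$ and another in $(0,m/(L\lambda))$. In particular, uniqueness fails at every point of $\mathcal P_{m,1}$.*

*Proof.* By (12), every positive zero of $r_2$ is a zero of $r_t$, and hence a global minimizer. One such zero is $z=1/(L\lambda)$. There $g_1=0$, and the one-step formulas (B3) give $\Theta_1=\sum_\ell A_{\ell-1}S_\ell>L$. Thus $1-z\lambda\Theta_1$ is negative at this point and equals one at $z=0$. It has a zero in between.

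Rank-one data have either one mode or $Ky=0$. In the second case the loss is constant. □

Thus, for $L,t\geq2$, uniqueness is generic on $\mathcal P_{m,r}$ if and only if $r\ge2$.

## 7 Consequences for learning-rate transfer

Convergence under a uniqueness assumption is due to [7], and rates under a curvature assumption appear in [14]. Theorem 5.3 supplies both assumptions.

**Corollary 7.1 (Transfer for almost every dataset).** *Let $m,d\ge2$. For Lebesgue-almost every dataset, the following holds for all $L,t\ge2$. The limiting loss has a unique minimizer $\eta_\infty>0$. If $\mathcal I\subset[0,\infty)$ is a compact interval with $\eta_\infty$ in its interior, then every measurable selection $\eta_n\in\arg\min_{\mathcal I}\mathcal L_n^{(t)}$ satisfies*

$$\eta_n\to\eta_\infty\ \text{a.s.},\qquad \eta_n-\eta_\infty=O_{\mathbb P}(n^{-1/2}),\qquad
\mathcal L_\infty^{(t)}(\eta_n)-\mathcal L_\infty^{(t)}(\eta_\infty)=O_{\mathbb P}(n^{-1}).$$

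*Proof.* Proposition 4.1 gives almost-sure $C^2$ convergence on $\mathcal I$. Every accumulation point of $\eta_n$ therefore minimizes the limit, so $\eta_n\to\eta_\infty$. For large $n$, the point $\eta_n$ is critical, and $(\mathcal L_n^{(t)})''$ is bounded below by a positive constant near $\eta_\infty$. Since $(\mathcal L_n^{(t)})'(\eta_\infty)=O_{\mathbb P}(n^{-1/2})$, the mean value theorem gives the rate. Taylor's formula gives the last claim. □

## 8 Discussion and limitations

The degree of the learning-rate landscape grows exponentially with the horizon, but the rank needed for generic uniqueness stays equal to two. This answers the questions in [5] on genericity at larger $L$ and $t$ and on fixed-rank strata.

**Limitations.** We do not determine $\mathcal E_{L,t}$. It contains $1$, and we do not know whether it contains anything else. We give no lower bound on the gap between competing minima or on the curvature, so the constants in Corollary 7.1 may deteriorate with $L$ and $t$. That corollary concerns a fixed horizon and a compact search interval. The proofs use linear activations, squared loss and frozen outer layers.

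**Future directions.** Showing that $\mathcal E_{L,t}=\{1\}$ would complete the classification for fixed inputs. Quantitative separation of critical values would be needed to let $t$ grow with the width.

## A Proofs of the landscape and genericity results

### A.1 Proof of Proposition 4.1

We use the following standard consequence of Wick's formula [8, 10, 13]. For a fixed word $\omega$ in the initial matrices $W_1,\dots,W_L$ and their transposes,

$$\mathbb E\,n^{-1}\operatorname{Tr}\omega=\langle\Omega,\omega(C)\Omega\rangle+O(n^{-1}),\qquad \operatorname{Var}\operatorname{Tr}\omega=O(1).$$

The limit counts the noncrossing pairings that match each $W_\ell$ with a $W_\ell^\top$.

Let $p,p'$ be columns of $(U,v)$. Conditionally on the matrices, $p^\top\omega p'-\mathbf 1_{p=p'}\,n^{-1}\operatorname{Tr}\omega$ is a centered Gaussian quadratic form with fourth moment $O(\|\omega\|^4n^{-2})$. The operator norms have moments bounded in $n$. By Markov's inequality and Borel–Cantelli, $p^\top\omega p'$ converges almost surely to its value in the limit model, with error $O_{\mathbb P}(n^{-1/2})$.

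By induction on (3), the accumulated change of $W_\ell$ is a finite sum of terms $(\omega p)(\omega'p')^\top$. Their coefficients are polynomials in $z$ and in the scalars above. These expressions do not depend on $n$, and they also hold in the limit model. The same is then true of the coefficients of $\|X\beta_t-y\|^2$. □

### A.2 Proof of Proposition 4.2

Expand the product of the updated matrices in $\beta_{s+1}=U^\top W_1^\top\cdots W_L^\top v$. Choosing the rank-one term exactly at the layers in $I$ gives $\operatorname{wt}_s(I)A_{\min I-1}g_s$. This proves (8). Initially all $\tau_{k,j}$ vanish and all $S_j$ equal one, so $\kappa_0=L$.

**Lemma A.1 (Gram structure).** *Run (3) with arbitrary vectors $g_0,\dots,g_{s-1}$. At step $s$,*

$$\tau_{k,j}=\sum_{i<s}\tau_{k,j}^{[i]}g_i,\qquad A_k=\mathrm{Id}+\sum_{i,i'<s}A_k^{[i,i']}g_ig_{i'}^\top.$$

*These coefficients and the scalars $S_j$ are integer polynomials, independent of $d$, in the Gram entries $\langle g_i,g_{i'}\rangle$ with $i,i'<s$.*

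*Proof.* Consider finite sums of operators $(\omega\otimes p)(\omega'\otimes p')^\top$ with such polynomial coefficients, where $\omega,\omega'$ are basis words and $p,p'\in\{e_*,g_0,\dots,g_{s-1}\}$. This class is closed under products, transposition, and multiplication by $C_\ell$ or $C_\ell^\top$. By induction it contains $W_\ell-C_\ell$. Now substitute into (6). The terms containing only $C$'s contribute $1$, $\mathrm{Id}$ and $0$, respectively. □

Assume inductively that $\beta_i=B_i(\Sigma)b$ for $i\le s$, where $\deg B_i\le i-1$ and $B_i$ has coefficients in $\mathbb Z[z,\mu_1,\dots,\mu_{2i-2}]$. Put $R_i=1-\lambda B_i$. Then $g_i=zR_i(\Sigma)b$ and $y-X\beta_i=R_i(K)y$.

For $i<s$ and $j\le s$, the entry $\langle g_i,g_j\rangle$ lies in $\mathbb Z[z,\mu_1,\dots,\mu_{2s-1}]$, with the single exception

$$\langle g_{s-1},g_s\rangle=z^2c_{s-1}c_s\,\mu_{2s}+(\text{an element of that ring}). \tag{A1}$$

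By (8) and Lemma A.1, $B_{s+1}$ equals $z\kappa_sR_s$ plus a polynomial of degree at most $s-1$. This closes the induction and gives (9).

Each link is affine in $\mu_{2s}$, and only the full chain has $L-1$ links. Its links all equal $\langle\beta_s,g_s\rangle$, in which $\mu_{2s}$ has coefficient $-zc_s^2$. This gives the claim about $\kappa_s$. The last claim follows from $P=y^\top(R_t(K)^2-\mathrm{Id})y$. □

### A.3 Proof of Proposition 4.3

Consider Laurent polynomials in $\rho$ over an integral domain. Write $\deg$ for the highest power of $\rho$ and $\operatorname{ld}$ for its coefficient. For vectors and operators, the degree is the maximum over all entries. We write $f\sim f'$ if the leading terms agree. The symbols $O(\rho^k)$ and $o(\rho^k)$ mean degree at most $k$ and degree less than $k$.

**Lemma A.2 (The full chain dominates).** *Let $z$, $\Sigma=\Sigma^\top$ and $b$ have Laurent polynomial entries, with $\deg(z\Sigma)=h\ge1$, $\operatorname{ld}(z\Sigma)=\Lambda$ and $\deg(zb)\le1$. Suppose that at step $s_0\le t$:*

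- *every product $W_{k:j+1}$ has degree at most one;*
- *$\deg\beta_{s_0}=1$, and $\langle\operatorname{ld}\beta_{s_0},\Lambda^i\operatorname{ld}\beta_{s_0}\rangle\ne0$ for all $i\ge1$.*

*Then $P\sim\langle\beta_t,\Sigma\beta_t\rangle$, and for all $s\ge s_0$,*

$$g_s\sim-z\Sigma\beta_s,\qquad \kappa_s\sim\langle\beta_s,g_s\rangle^{L-1},\qquad \beta_{s+1}\sim\langle\beta_s,g_s\rangle^{L-1}g_s. \tag{A2}$$

*Moreover, $\operatorname{wt}_s(I)(A_{\min I-1}-\mathrm{Id})$ has degree less than $\deg\kappa_s-h$, except possibly when $s=s_0$ and $I=\{2,\dots,L\}$.*

*Proof.* Inductively, $\operatorname{ld}\beta_s$ is a nonzero multiple of $\Lambda^{s-s_0}\operatorname{ld}\beta_{s_0}$. With $a=\deg\beta_s\geq1$, it follows that $\deg g_s=a+h$ and that $\langle\beta_s,g_s\rangle$ has degree $E=2a+h$. The full chain contributes to (8) a term of degree

$$a'=a+h+(L-1)E.$$

Any other chain omits blocks of consecutive layers. An initial or final block of $i$ layers replaces $i$ factors $\langle\beta_s,g_s\rangle$ by $A_i$ or $S_{L-i}$. An interior block of $i$ layers replaces $i+1$ such factors by one link $\langle\tau_{j+i,j},g_s\rangle$. We show that each replacement lowers the degree.

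*Step $s_0$.* Here $a=1$. The quantities $A_i$ and $S_j$ have degree at most $2$, and every link has degree at most $4+h$. An end block lowers the degree by at least $iE-2\ge h$, with strict inequality if $i\geq2$. An interior block lowers it by at least $2E-4-h=h$. This proves the claims at $s_0$.

*Later steps.* We maintain an upper bound $\delta>0$ on the degrees of all $W_\ell$ such that

$$a\ge h,\qquad (L+2)\delta<3a+h. \tag{A3}$$

At step $s_0+1$ we have $a=1+h+(L-1)(2+h)$. By (3), we may take $\delta=2+h$ if $L=2$ and $\delta=3+h$ if $L\ge3$. Both choices satisfy (A3).

Condition (A3) implies $\delta<a$. An end block therefore lowers the degree by at least $i(E-2\delta)>h$. The link across an interior block has degree at most

$$(L+2i)\delta+a+h<2E+2(i-1)\delta\le(i+1)E.$$

This proves the claims at the current step. At the next step take $\delta'=(L-1)\delta+a+h$. Then

$$(L+2)\delta'=(L-1)\big((L+2)\delta+a+h\big)+3(a+h)<2(L-1)E+3(a+h)<3a',$$

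so (A3) persists.

Finally, in $zP=\langle\beta_t,z\Sigma\beta_t\rangle-2\langle zb,\beta_t\rangle$, the first term has degree $2a+h$ and the second has degree at most $a+1$. □

Apply the lemma to real data with $Ky\neq0$, taking $z=\rho$ and $s_0=1$. The hypotheses follow from $\beta_1=Lzb$ and from (B2) below. We obtain $\beta_s\sim\vartheta_sz^{n_s}\Sigma^{s-1}b$, where

$$n_1=1,\quad n_{s+1}=(2L-1)n_s+L,\qquad \vartheta_1=L,\quad \vartheta_{s+1}=(-1)^L\vartheta_s^{2L-1}\mu_{2s}^{L-1}. \tag{A4}$$

Hence $P\sim\vartheta_t^2\mu_{2t}z^{2n_t}$. If the data have at least $s$ modes, the vectors $b,\dots,\Sigma^{s-1}b$ are independent, so also

$$c_s=-\vartheta_sz^{n_s}+(\text{lower powers of }z). \tag{A5}$$

The moment vectors of data with $2t$ modes fill an open subset of $\mathbb R^{2t}$. These statements therefore hold as polynomial identities in the moments. Solving (A4) gives $D=2n_t$ and the leading coefficient in (11). The value of $P'(0)$ follows from $\beta_t=Ltzb+O(z^2)$ as $z\to0$. □

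### A.4 Proof of Theorem 5.3

The first assertion is Theorem 5.1.

For (a), replacing $(\lambda_a,w_a)$ by $(\alpha\lambda_a,\alpha^2w_a)$ changes $P(z)$ into $\alpha P(\alpha z)$. This preserves distinctness of the critical values. By Theorem 5.2, $\Delta_{L,t}$ therefore remains a nonzero element of $\mathbb Z[\varrho,w_1,w_2]$ after setting $(\lambda_1,\lambda_2)=(1,\varrho)$. Let $\mathcal E_{L,t}$ be the set of $\varrho>0$ at which it vanishes identically in $(w_1,w_2)$. This is a finite set of algebraic numbers. It contains $1$ by Theorem 6.1.

Suppose that $K$ has positive eigenvalues with $\lambda_2/\lambda_1\notin\mathcal E_{L,t}$. Labels in the span of two corresponding eigenvectors realize all $w_1,w_2>0$. Hence $y\mapsto\Delta_{L,t}(K,y)$ is a nonzero polynomial.

Suppose instead that $K$ has at least $2t$ distinct positive eigenvalues. By the Vandermonde determinant, the vectors $(\mu_1,\dots,\mu_{2t})$ fill a set with nonempty interior as $y$ varies. The same conclusion follows. In both cases the irregular labels are the zeros of the nonzero polynomial $\mu_1\Delta_{L,t}$.

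Every stratum with $r\ge2$ contains a matrix covered by (a). Thus $\mu_1\Delta_{L,t}$ is a nonzero analytic function on the connected manifold $\mathcal P_{m,r}$. Its zero set is closed, nowhere dense and of measure zero. This proves (b).

For $m,d\ge2$, the same function is a nonzero polynomial in $(X,y)$. Taking the countable union of its zero sets over $(L,t)$ proves (c). □

## B The first update and Chebyshev identities

### B.1 The state after one step

Read $\ell^+$ as a step from $\ell-1$ to $\ell$, and $\ell^-$ as the reverse step. Let $[i_0,i_1,\dots]$ be the word of the walk that moves monotonically between the listed sites. The operator $C_\ell$ is the sum of two operations: append an up-step, or delete a final down-step. Consequently $C_{k:1}\Omega=[0,k]$, $C_{L:j+1}^\top\Omega=[L,j]$, and

$$\begin{gathered}
C_{k:i+1}[L,i]=\sum_{p=i}^k[L,p,k],\qquad C_{i:j+1}^\top[0,i]=\sum_{a=j}^i[0,a,j],\\
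C_{k:j+1}[0,a,j]=\sum_{p=j}^{\min(a,k)}[0,a,p,k]\qquad(1\le j\le a).
\end{gathered} \tag{B1}$$

The first update adds $([L,\ell]\otimes e_*)([0,\ell-1]\otimes g_0)^\top$ to $C_\ell$. Products containing two such terms vanish, because $e_*\perp g_0$. Thus, after one step,

$$W_{k:j+1}=C_{k:j+1}+\sum_{j\le a<p\le k}(p-a)\,([L,p,k]\otimes e_*)([0,a,j]\otimes g_0)^\top. \tag{B2}$$

Put $u=\langle g_0,g_0\rangle$. From (B1) and (B2), for $1\le j\le k<L$,

$$\begin{aligned}
W_{k:1}Ug&=[0,k]\otimes g+\langle g_0,g\rangle\sum_{p=1}^kp\,[L,p,k]\otimes e_*,\\
q_j&=[L,j]\otimes e_*+\sum_{a=j}^{L-1}(L-a)[0,a,j]\otimes g_0,\\
E_{k,j}:=W_{k:j+1}q_j&=\sum_{p=j}^k\Big((1+uN_{j,p})[L,p,k]\otimes e_*+Y_p\otimes g_0\Big),
\end{aligned}$$

where

$$N_{j,p}=\sum_{a=j}^{p-1}(p-a)(L-a),\qquad Y_p=\sum_{a=p}^{L-1}(L-a)[0,a,p,k].$$

Let $\sigma_k=1^2+\dots+k^2$. For fixed $k$, the only word shared by different $Y_p$ is $[0,k]$, which has coefficient $L-p$ in $Y_p$. Hence

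$$\langle Y_p,Y_a\rangle=(L-p)(L-a)+\mathbf 1_{p=a}\,\sigma_{L-p-1}.$$

Taking inner products gives

$$\begin{gathered}
S_j=1+\sigma_{L-j}u,\qquad A_k=\mathrm{Id}+\sigma_kg_0g_0^\top,\\
\tau_{k,j}=\Big(L(k-j+1)+u\sum_{j\le a<p\le k}p(L-a)(p-a)\Big)g_0.
\end{gathered} \tag{B3}$$

We write

$$T(u)=\sum_{j=1}^LS_j=L+\nu u,\qquad \nu=\sum_{k=0}^{L-1}\sigma_k=\frac L2\binom{L+1}3.$$

If all but one of the vectors in Lemma A.1 vanish, the state is the one-step state. The constant terms of the polynomials in that lemma are therefore

$$S_j(0)=1,\qquad \tau_{k,j}^{[i]}(0)=L(k-j+1),\qquad A_k^{[i,i]}(0)=\sigma_k. \tag{B4}$$

### B.2 Chain sums

Give the chain $\{\ell_1<\dots<\ell_r\}$ the weight $\xi^{r-1}\prod_i(\ell_{i+1}-\ell_i)$. Let $F_k(\xi)$ be the total weight of the chains in $\{1,\dots,k\}$, with $F_0=0$. Put $\varpi=(1-x)^2/x$. Summing over the gaps gives

$$\mathcal G:=\sum_kF_kx^k=\frac1{\varpi-\xi}.$$

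So $F_k=\sin k\theta/\sin\theta$ when $\xi=2\cos\theta-2$. The polynomial

$$F:=F_L=\sum_{p=0}^{L-1}\binom{L+p}{2p+1}\xi^p$$

is monic. Its roots are simple and equal $\xi_j=-4\sin^2\frac{j\pi}{2L}$ for $1\le j<L$. Define also

$$\Phi=\frac{1-\cos L\theta}{1-\cos\theta}=[x^L]\,\frac{1+x}{1-x}\,\mathcal G\in\mathbb Z[\xi],\qquad
M=\sum_{a=0}^{L}(L-a)^2F_a=[x^L]\,\frac{1+x}{1-x}\,\frac{\mathcal G}{\varpi}.$$

Since $\sigma_{L-\ell}=\sum_{a=\ell}^L(L-a)^2$, the polynomial $M$ is the chain sum with the extra factor $\sigma_{L-\max I}$. By reflection, it is also the chain sum with the extra factor $\sigma_{\min I-1}$. We have

$$\xi M=\Phi-L^2,\qquad (\xi\Phi)'=LF, \tag{B5}$$

$$\Phi(\xi\Phi+4)=(\xi+4)F^2,\qquad \xi(\xi+4)F'+(\xi+2)F=L(\xi\Phi+2), \tag{B6}$$

$$\xi(\xi+4)F''+3(\xi+2)F'=(L^2-1)F. \tag{B7}$$

The first identity follows from $\xi\mathcal G=\varpi\mathcal G-1$. The next three follow from $\xi\Phi+2=2\cos L\theta$ and $\xi(\xi+4)=-4\sin^2\theta$. Differentiating the second identity in (B6) gives (B7).

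### B.3 An irreducible chain polynomial

**Lemma B.1.** *Let $s\ge1$. Evaluate $\kappa_s$, as a polynomial in the Gram entries, at $\langle g_0,g_0\rangle=u$ and $\langle g_{s-1},g_s\rangle=e$, with all other entries zero. The result is irreducible in $\mathbb Q(u)[e]$ and has degree $L-1$.*

*Proof.* We have $S_j=1+\sigma_{L-j}u$, and the links are $e\,\tau_{k,j}^{[s-1]}$. For $s=1$ they are given by (B3).

*The links for $s\ge2$.* Take $g_1=\dots=g_{s-2}=0$ and $g_{s-1}=\delta g_\perp$, where $g_\perp$ is a unit vector orthogonal to $g_0$. Then $\tau_{k,j}^{[s-1]}$ is the derivative at $\delta=0$ of

$$\langle W_{k:1}Ug_\perp,\;W_{k:j+1}q_j\rangle.$$

The one-step matrices act as $C_\ell$ on $\mathcal F\otimes g_\perp$, and $\partial_\delta W_\ell=q_\ell([0,\ell-1]\otimes g_\perp)^\top$. The variation of $W_{k:j+1}$ contributes zero by orthogonality. The variations of $W_{k:1}$ and $q_j$ give, by (B1),

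$$\tau_{k,j}^{[s-1]}=\sum_{i=1}^k\langle E_{k,i},E_{k,j}\rangle+\sum_{p=j}^k\sum_{i>p}S_i.$$

Modulo $u^2$, the first sum equals

$$\sum_{p=j}^k\Big(p+upN_{j,p}+u\sum_{i=1}^pN_{i,p}\Big)+u\sum_{a=j}^k\sum_{p=1}^kp\,\langle Y_p,Y_a\rangle.$$

The terms $pN_{j,p}$ and the terms with $p>a$ add up to $\sum_{j\le a<p\le k}p(L-a)^2$. All remaining terms form a sum $\sum_{p=j}^kh_p(u)$, with $h_p$ independent of $j$ and $k$. For $j=k$, formula (8) gives $\tau_{k,k}^{[s-1]}=T(u)$ exactly. Hence $h_p\equiv T$ modulo $u^2$.

*Normalization.* Put $\xi=Le$ if $s=1$, and $\xi=T(u)e$ if $s\ge2$. The links become

$$\xi\Big(k-j+1+\frac uL\sum_{j\le a<p\le k}\psi(a,p)+O(u^2)\Big),\qquad
\psi(a,p)=\begin{cases}p(L-a)(p-a),&s=1,\\ p(L-a)^2,&s\ge2.\end{cases}$$

Links with $j=k$ equal $\xi$ exactly. So $\kappa_s=Z(\xi,u)$ is monic of degree $L-1$ over $\mathbb Q[u,1/T]$, with $Z(0,u)=T(u)$ and $Z(\xi,0)=F$. Splitting each chain at the perturbed link gives

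$$\dot Z:=\partial_uZ(\xi,0)=M+\frac\xi L\sum_{0\le a<p\le L}\psi(a,p)F_aF_{L-p}. \tag{B8}$$

*A sign criterion.* It suffices to show that $\dot Z/F'>0$ at every root of $F$. To see this, let $\xi_j(u)$ be the roots of $Z$ near $u=0$. Their logarithmic derivatives at zero are $-\dot Z(\xi_j)/(\xi_jF'(\xi_j))$. These are then positive, and they sum to $T'(0)/T(0)=\nu/L$.

A monic factor of $Z$ over $\mathbb Q(u)$ has coefficients in the unique factorization domain $\mathbb Q[u,1/T]$. Its constant term is a unit of this ring, hence a constant times an integer power of $T$. The logarithmic derivatives of its roots therefore sum to an integer multiple of $\nu/L$. This is impossible for a nonempty proper subset of the roots.

*The sign for $s=1$.* Put $i=p-a$ and $a'=L-p$. Then $\psi=i\,aa'+Li^2$, with $a+i+a'=L$. We use

$$\sum_iix^i=\frac1\varpi,\qquad \sum_ii^2x^i=\frac{1+x}{(1-x)\varpi},\qquad (x\partial_x\mathcal G)^2=\varpi(\varpi+4)\mathcal G^4,\qquad \partial_\xi\mathcal G=\mathcal G^2.$$

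Then (B8) becomes

$$\dot Z=[x^L]\Big(\frac{1+x}{1-x}\mathcal G^2+\frac\xi L\big(\mathcal G^3+(\xi+4)\mathcal G^4\big)\Big)
=\Phi'+\frac\xi L\Big(\frac{F''}2+\frac{(\xi+4)F'''}6\Big). \tag{B9}$$

At $\xi=\xi_j$, identities (B5)–(B7) give

$$\begin{gathered}
\xi(\xi+4)F'=2L(-1)^j,\qquad \Phi'=\frac{2-2(-1)^j}{\xi^2},\\
\xi(\xi+4)F''=-3(\xi+2)F',\qquad \xi(\xi+4)F'''=(L^2-4)F'-5(\xi+2)F''.
\end{gathered}$$

Therefore

$$\frac{6L\dot Z}{F'}=\begin{cases}
L^2+2+\dfrac{15}\xi+\dfrac3{\xi+4},&j\text{ even},\\[2mm]
L^2-10-\dfrac{33}\xi+\dfrac3{\xi+4},&j\text{ odd}.
\end{cases}$$

For even $j$ we have $-4<\xi\le-4\sin^2(\pi/L)\le-16/L^2$, so the expression is positive. For odd $j$ it exceeds $L^2-10+33/4>0$.

*The sign for $s\ge2$.* The recurrence $F_{k+1}-2F_k+F_{k-1}=\xi F_k$ telescopes to

$$\xi\sum_{p=a+1}^LpF_{L-p}=-L+(a+1)F_{L-a}-aF_{L-a-1}.$$

The term $-L$ cancels $M$ in (B8), which leaves

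$$\dot Z=\frac1L\sum_{a=1}^{L-1}(L-a)^2F_a\big((a+1)F_{L-a}-aF_{L-a-1}\big).$$

At $\theta=j\pi/L$ we have $F_{L-i}=(-1)^{j+1}F_i$ and $F'=(-1)^{j+1}L/(2\sin^2\theta)$. Substituting $i=L-a$ gives

$$\frac{L^2\dot Z}{2F'}=\sum_{i=1}^{L-1}i^2\big(1+(L-i)(1-\cos\theta)\big)\sin^2i\theta+\frac{\sin\theta}2\sum_{i=1}^{L-1}i^2(L-i)\sin2i\theta.$$

The first sum is at least $\sum_ii^2\sin^2i\theta$. By the symmetry $i\leftrightarrow L-i$, this is at least $\frac{L^2}4\sum_i\sin^2i\theta=L^3/8$. For the second sum, two summations by parts give

$$-4\sin^2\theta\sum_ii^2(L-i)\sin2i\theta=\sum_i(2L-6i)\sin2i\theta=3L\cot\theta.$$

The second term is thus $-3L\cos\theta/(8\sin^2\theta)$. Since $\sin\theta\ge2/L$, it is at least $-3L^3/32$. The total is positive. □

### B.4 Two signs at the zero of $T$

**Lemma B.2.** *In the scalar one-step state, put $\mathfrak a(u)=L^{-1}\sum_{1\le j\le k<L}\tau^{[0]}_{k,j}S_{k+1}$. At $u_*=-L/\nu$,*

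$$\mathfrak a(u_*)>0,\qquad \sum_{\ell=1}^LA_{\ell-1}S_\ell\le0.$$

*Proof.* By (B3), $\mathfrak a=\mathfrak a_0+\mathfrak a_1u+\mathfrak a_2u^2$ with $\mathfrak a_2\ge0$. It equals $\partial_\xi Z(0,u)$ for $s=1$, so $\mathfrak a_0=F'(0)=\binom{L+1}3$. From (B5) and (B9),

$$\mathfrak a_1=\Big(\frac{2L}3+\frac1L\Big)\binom{L+2}5+\frac4L\binom{L+3}7.$$

Since $|u_*|=2/\binom{L+1}3$, we get

$$\mathfrak a_1|u_*|=(L^2-4)\Big(\frac{8L}{105}+\frac1{70L}\Big)<\frac{L(L^2-1)}6=\mathfrak a_0.$$

For the second claim, the sum equals $L+2\nu u+u^2\sum_\ell\sigma_{\ell-1}\sigma_{L-\ell}$. The two sequences in the last sum are oppositely ordered, so that sum is at most $\nu^2/L$. At $u_*$ the total is at most $L-2L+L=0$. □

## C Proof of Theorem 5.2

### C.1 Sending one eigenvalue to infinity

For a polynomial $f$ in $z$ and the moments, let $f^\circ\in\mathbb Q[z,\lambda,w]$ be its value at $\mu_j=w\lambda^{j-1}$. For $1\le s\le t$, consider the substitution

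$$(\mathrm S_s):\qquad \lambda_1=\lambda,\quad w_1=w,\quad \lambda_2=\rho^2,\quad w_2=\varepsilon\rho^{2-4s}.$$

It gives $\mu_j=w\lambda^{j-1}+\varepsilon\rho^{2j-4s}$. If $f$ involves only $\mu_1,\dots,\mu_{2s}$, then $f=\hat f+O(\rho^{-2})$, where $\hat f$ is the value of $f$ at

$$\mu_j=w\lambda^{j-1}+\varepsilon\mathbf 1_{j=2s}.$$

The hat always refers to the substitution under discussion.

**Lemma C.1.** *Let $1\le s<t$, and put*

$$N=(2L-1)^{t-1-s},\qquad \gamma=\sum_{i=1}^{t-1-s}\frac L{(2L-1)^i}.$$

*Under $(\mathrm S_s)$ we have $\operatorname{ld}P=\varepsilon^Nz^{2\gamma N}\hat c_{s+1}^{\,2N}$. This polynomial has degree $D$ in $z$.*

*Proof.* Realize the moments by $\Sigma=\operatorname{diag}(\lambda,\rho^2)$ and $b=(\sqrt w,\sqrt\varepsilon\,\rho^{1-2s})$. The coefficients of $R_0,\dots,R_{s+1}$ are $O(1)$. Hence $g_i=O(1)$ for $i<s$, and $g_s=O(\rho)$. In particular, all matrices at step $s$ are $O(1)$. So are the links at step $s$, because they involve only $\mu_1,\dots,\mu_{2s}$.

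Expand a product $W_{k:j+1}$ at step $s+1$. In each term, all occurrences of $g_s$ except at most one lie inside links. The product is therefore $O(\rho)$. Also,

$$\beta_{s+1}=B_{s+1}(\Sigma)b=\rho\,(0,-\sqrt\varepsilon\,\hat c_{s+1})+O(1).$$

By (A5), $\hat c_{s+1}$ is nonzero and has degree $n_{s+1}$ in $z$.

Lemma A.2 now applies with $s_0=s+1$, $h=2$ and $\Lambda=\operatorname{diag}(0,z)$. Each further step maps the second coordinate $x$ of $\operatorname{ld}\beta$ to $(-z)^Lx^{2L-1}$. At step $t$ we have $\operatorname{ld}P=x^2$, which is the stated formula. By (A4), its degree in $z$ is $2n_t=D$. □

### C.2 Consequences of a factorization

Suppose that $P'$ is reducible. By Gauss's lemma, $P'=G\widetilde G$ in $\mathbb Q[\lambda_1,\lambda_2,w_1,w_2][z]$, with both factors of positive degree in $z$. The moments (14) are pairwise nonassociate irreducible polynomials. By (11), we may choose $G$ so that its leading coefficient in $z$ is

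$$\prod_{j=1}^{t-1}\mu_{2j}^{e_j},\qquad e_j\ge0.$$

*Some $e_j$ is positive.* Give $z,\lambda_a,w_a$ the weights $-1,1,2$. The recursion is invariant under $(z,\Sigma,b)\mapsto(z/\alpha,\alpha\Sigma,\alpha b)$, so $P'$ is weighted homogeneous. Hence so is $G$. If all $e_j$ vanished, $G$ would have negative weight and would be divisible by $z$. This contradicts $P'(0)\ne0$. Let $s$ be the largest index with $e_s>0$.

*The scalar restriction.* Put $G_0=G|_{w_2=0}$, written in the variables $\lambda=\lambda_1$ and $w=w_1$. It divides the nonzero polynomial $\partial_zP^\circ$, so it is nonzero and does not involve $\lambda_2$.

Apply $(\mathrm S_{s'})$ for any $s'$ with $s\le s'<t$. By Lemma C.1,

$$\operatorname{ld}G\cdot\operatorname{ld}\widetilde G=\partial_z\operatorname{ld}P$$

has degree $D-1$ in $z$. Thus $\operatorname{ld}G$ has the same degree in $z$ as $G$. It follows that

$$\deg G=\deg\prod_{j\le s}\mu_{2j}^{e_j}=0,$$

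and that $\operatorname{ld}G$ has leading coefficient $\prod_j\hat\mu_{2j}^{\,e_j}$ in $z$. Since $\operatorname{ld}G$ is the coefficient of $\rho^0$, setting $\varepsilon=0$ gives $(\operatorname{ld}G)|_{\varepsilon=0}=G_0$. In particular, $\varepsilon$ does not divide $\operatorname{ld}G$.

*The choice $s'=t-1$.* Here $\operatorname{ld}P=\varepsilon\hat c_t^{\,2}$, so $G_0$ divides $\partial_z\big((c_t^\circ)^2\big)$. At $w=0$ we have $c_t^\circ=(-Lz)^t$, so $w\nmid G_0$. Together with $P^\circ=(w/\lambda)(r_t^2-1)$, this yields

$$G_0\mid\partial_z\big((c_t^\circ)^2\big),\qquad G_0\mid\partial_z(r_t^2). \tag{C1}$$

*The choice $s'=s$.* Now $\operatorname{ld}G$ depends on $\varepsilon$, because $e_s>0$. Let $\Gamma$ be an irreducible factor of $\operatorname{ld}G$ of positive degree in $\varepsilon$, and put $\Gamma_0=\Gamma|_{\varepsilon=0}$. Then $\Gamma_0\mid G_0$.

Differentiate the formula of Lemma C.1, and use $\hat c_{s+1}=-zc_s^\circ\hat\kappa_s$. Since $\Gamma$ is not a multiple of $\varepsilon$, we obtain

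$$\Gamma\mid\hat\kappa_s\qquad\text{or}\qquad \Gamma\mid J:=\gamma\,\hat c_{s+1}+z\,\partial_z\hat c_{s+1}. \tag{C2}$$

We show that each alternative contradicts (C1).

### C.3 The first alternative

Suppose $\hat\kappa_s=\Gamma\chi$. In the scalar model, $r_1=0$ forces $g_i=0$ for all $i\ge1$. Training then stops after one step, and

$$\kappa_i^\circ=T(z^2w)\quad\text{on }\{r_1=0\},\qquad i\ge1. \tag{C3}$$

*The cofactor does not depend on $\varepsilon$.* Restrict to $z=1/L$, $\lambda=1$, $w=L^2u$. By (A1), the Gram entries are those of Lemma B.1, with $e=z^2c_{s-1}^\circ c_s^\circ\,\varepsilon$. The coefficient of $\varepsilon$ is nonzero by (9) and (C3). The restriction of $\hat\kappa_s$ is thus irreducible over $\mathbb Q(u)$ and keeps its degree $L-1$ in $\varepsilon$. Both factors keep their degrees, so $\chi$ is free of $\varepsilon$.

Consequently $\chi$ divides both the constant coefficient $\kappa_s^\circ$ and the leading coefficient $\big(-z(c_s^\circ)^2\big)^{L-1}$.

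*A distinguished point.* Let $\mathfrak p$ be the point $(z,\lambda,w)=(1/L,1,L^2u_*)$. By (C3), every $\kappa_i^\circ$ with $i\ge1$ vanishes there. Put $Q=1-z\lambda\Theta_1$. Lemma B.2 gives $Q(\mathfrak p)\ge1$.

We claim that the gradients of $\kappa_j^\circ$ and $\kappa_s^\circ$ at $\mathfrak p$ are linearly independent for $1\le j<s$. Work in the scalar model modulo $r_1^2$. For $i\geq1$, the state at step $i$ agrees with the one-step state modulo $r_1$. So (12) gives $g_i\equiv g_0Q^{i-1}r_1$. Let

$$\alpha=\sum_{1\le\ell<\ell'\le L}\tau_{\ell'-1,\ell}S_{\ell'},$$

evaluated at step one. Formula (7) and the first-order expansion of $q_\ell$ under (3) give

$$\kappa_i^\circ\equiv\sum_\ell S_\ell^{(i)}+\alpha g_i,\qquad \sum_\ell S_\ell^{(i+1)}\equiv\sum_\ell S_\ell^{(i)}+2\alpha g_i,$$

where superscripts indicate the step. With $u=z^2w$ we have $\alpha g_0=Lu\,\mathfrak a(u)$. Hence

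$$\kappa_{i+1}^\circ-\kappa_i^\circ\equiv Lu\,\mathfrak a(u)\,(1+Q)\,Q^{i-1}r_1\pmod{r_1^2}.$$

Sum over $j\le i<s$. Since $\mathfrak a(u_*)>0$ and $Q(\mathfrak p)\geq1$, we get $\partial_z(\kappa_s^\circ-\kappa_j^\circ)(\mathfrak p)\ne0$. By (C3), both $w$-derivatives at $\mathfrak p$ equal $\nu/L^2\neq0$. This proves the claim.

Suppose that $\chi(\mathfrak p)=0$. Then an irreducible factor of $\chi$ vanishing at $\mathfrak p$ divides $\kappa_s^\circ$. By (9), it also divides some $\kappa_j^\circ$ with $1\le j<s$. The two gradients are then multiples of the gradient of this factor, contrary to the claim. So $\chi(\mathfrak p)\neq0$, and therefore $\Gamma_0(\mathfrak p)=0$.

*The contradiction.* By (12), $r_t/r_1$ is a polynomial whose value at $\mathfrak p$ is $Q(\mathfrak p)^{t-1}\ne0$. Hence $\partial_z(r_t^2)$ is $r_1$ times a polynomial that does not vanish at $\mathfrak p$. By (C1), the irreducible polynomial $r_1=1-Lz\lambda$ must divide $\Gamma_0$, and so it divides $\kappa_s^\circ$. This contradicts (C3).

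### C.4 The second alternative

Suppose $\Gamma\mid J$. In this subsection substitute $\lambda=\rho^2$ and $w=\rho^{2-4s}$, with a new variable $\rho$. Put

$$\xi=-L^{2s}z^{2s+1}.$$

*A first condition.* Now $\hat\mu_j=O(\rho^{-2})$ for $j<2s$, and $\hat\mu_{2s}=1+\varepsilon$.

When $\mu_1=\dots=\mu_{2s-1}=0$, we have $R_i=(1-Lz\,\cdot)^i$ for $i\le s$. The only nonzero Gram entry that enters $\kappa_s$ is then (A1). By (B4), the links equal $(k-j+1)\xi\mu_{2s}$, so $\kappa_s=F(\xi\mu_{2s})$. It follows that

$$\operatorname{ld}J=\text{const}\cdot z^{s+1}\varphi\big(\xi(1+\varepsilon)\big),\qquad
\varphi(\xi)=(s+1+\gamma)F(\xi)+(2s+1)\xi F'(\xi).$$

Both $J$ and $\operatorname{ld}J$ have degree $L-1$ in $\varepsilon$, so $\operatorname{ld}\Gamma$ still depends on $\varepsilon$. As $\varphi(0)\ne0$, the irreducible factors of $\operatorname{ld}J$ over $\mathbb C$ are $z$ and the polynomials $\xi(1+\varepsilon)-\xi_*$ with $\varphi(\xi_*)=0$. None of them vanishes identically at $\varepsilon=0$.

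Thus $\operatorname{ld}\Gamma_0=(\operatorname{ld}\Gamma)|_{\varepsilon=0}$, and this polynomial has a root $z_*\ne0$. The corresponding value $\xi_*\neq0$ satisfies

$$(2s+1)\,\xi_*F'(\xi_*)=-(s+1+\gamma)F(\xi_*). \tag{C4}$$

The roots of $F$ are simple, so $F(\xi_*)\ne0$.

*A second condition.* In the scalar model, (9) and (12) give

$$\frac{r_t}{\lambda^tc_t^\circ}=\prod_{i=0}^{t-1}\Big(1+\frac{\Theta_i-\kappa_i^\circ-(z\lambda)^{-1}}{\kappa_i^\circ}\Big). \tag{C5}$$

We expand each factor in powers of $\rho^{-1}$ over $\mathbb Q(z)$, modulo $o(\rho^{-2})$. Here $b=\rho^{1-2s}$, and $g_i\sim z(-Lz)^i\rho^{2i+1-2s}$ for $i\le s$. As in Lemma C.1, Lemma A.2 applies from step $s+1$ with $h=2$.

- For $i<s$, Lemma A.1 gives $\kappa_i^\circ\sim L$ and $\Theta_i-\kappa_i^\circ=O(\rho^{-6})$. The factor is $1-\rho^{-2}/(Lz)$.
- For $i=s$, we have $\kappa_s^\circ\sim F(\xi)$. By (B4), $\Theta_s-\kappa_s^\circ\sim M(\xi)g_{s-1}^2$, and $g_{s-1}^2\sim-\rho^{-2}\xi/(L^2z)$. By (B5), the factor is $1-\rho^{-2}\Phi/(L^2zF)$.
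- For $i=s+1$, only the chain $\{2,\dots,L\}$ matters, by Lemma A.2. Its contribution is $(A_1-1)/(\beta_{s+1}g_{s+1})$. From (3) and (8), $A_1\sim g_s^2$ and $\beta_{s+1}\sim Fg_s$, while $g_{s+1}\sim-z\rho^2Fg_s$. The factor is $1-\rho^{-2}/(zF^2)$.
- For $i>s+1$, the factor is $1$, by Lemma A.2.

Let $\iota=1$ if $s\le t-2$, and $\iota=0$ if $s=t-1$. Then (C5) equals $1-\rho^{-2}\Psi(z)+o(\rho^{-2})$, where

$$\Psi(z)=\frac1z\Big(\frac sL+\frac{\Phi(\xi)}{L^2F(\xi)}+\frac\iota{F(\xi)^2}\Big).$$

This function has a pole at zero, so it is not constant. By (C1), $\Gamma_0$ divides

$$(c_t^\circ)^2\,\partial_z(r_t^2)-r_t^2\,\partial_z\big((c_t^\circ)^2\big)=(c_t^\circ)^4\,\partial_z\big((r_t/c_t^\circ)^2\big).$$

The leading coefficient of this expression is $-2(\operatorname{ld}c_t^\circ)^4\Psi'$. By (9) and (A2), $\operatorname{ld}c_t^\circ$ is a monomial in $z$ times a power of $F(\xi)$, so it does not vanish at $z_*$. Hence $\Psi'(z_*)=0$.

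Use $z\,d\xi/dz=(2s+1)\xi$, the identity $\xi\Phi'=LF-\Phi$, and (C4). The equation $\Psi'(z_*)=0$ becomes

$$L(s+1)F^2-(s+1-\gamma)\Phi F+\iota L^2(2s+1+2\gamma)=0\qquad\text{at }\xi_*. \tag{C6}$$

*The case $s\le t-2$.* Let $p$ be a prime dividing $2L-1$, and extend the $p$-adic absolute value to $\overline{\mathbb Q}$. The prime $p$ is odd and does not divide $L$. The last summand of $\gamma$ dominates, so $|\gamma|_p>1$.

The polynomial $\varphi/\gamma$ has $p$-integral coefficients and a unit leading coefficient. Hence $|\xi_*|_p\le1$, and so $|\Phi(\xi_*)|_p\le1$. Equation (C4) then gives $|F(\xi_*)|_p<1$. The last term of (C6) has absolute value $|\gamma|_p$, while the other two are strictly smaller. This is a contradiction.

*The case $s=t-1$.* Now $\gamma=\iota=0$, and (C6) says that $\Phi=LF$ at $\xi_*$. By (B5), $\Phi'(\xi_*)=0$.

Put $a=(s+1)/(2s+1)\in(\frac12,\frac23]$. Substitute $\Phi=LF$ and $\xi F'=-aF$ into (B6):

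$$F\,(\xi_*+4-L^2\xi_*)=4L,\qquad F\,\big(\xi_*+2-a(\xi_*+4)-L^2\xi_*\big)=2L.$$

Eliminating $F$ gives

$$\xi_*=-\frac{8a}{L^2+2a-1}>-\frac{16}{L^2}.$$

The $L-1$ roots of $\Phi$, counted with multiplicity, are $-4\sin^2(j\pi/L)$ for $1\le j<L$. All are at most $-16/L^2$. Thus $\Phi'/\Phi>0$ at $\xi_*$, which is again a contradiction.

Both alternatives in (C2) are impossible, so $P'$ is irreducible.

### C.5 Distinct critical values

Write $P=\sum_ia_iz^i$ on the family (14). We first show that $\mu_{2t}\nmid a_{D-1}$.

Suppose otherwise. Apply $(\mathrm S_t)$ and take coefficients of $\rho^0$. Then $\hat\mu_{2t}$ divides both $\hat a_D$ and $\hat a_{D-1}$. By Proposition 4.2, $\hat P=P^\circ+\varepsilon(c_t^\circ)^2$. At $\lambda=w=1$ and $\varepsilon=-1$, we conclude that $r_t^2-(c_t^\circ)^2$ has degree at most $D-2$ in $z$.

Now run the scalar model with $\lambda=1$, $b=-1$ and real $z<0$. By induction, $g_i=|z|(1+\beta_i)>0$, and $W_\ell\ge C_\ell\ge0$ entrywise. So all chain weights are nonnegative and all $A_k,S_j$ are at least one. This gives $\Theta_i\ge\kappa_i^\circ\ge L$.

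Every factor in (C5) is therefore at least one, and the first equals $1+1/(L|z|)$. Thus

$$r_t^2-(c_t^\circ)^2\ge\frac{2(c_t^\circ)^2}{L|z|}.$$

By (A5), the right side grows like $|z|^{D-1}$. This contradicts the degree bound.

Extend the $\mu_{2t}$-adic valuation to a splitting field of $P'$ over $\mathbb Q(\lambda_1,\lambda_2,w_1,w_2)$. The coefficient $a_D$ has valuation one, $a_{D-1}$ has valuation zero, and all other coefficients have nonnegative valuation. By the Newton polygon, exactly one root $\zeta$ of $P'$ has negative valuation, namely $-1$. The value

$$P(\zeta)=P(\zeta)-\frac\zeta DP'(\zeta)=\sum_{i<D}\Big(1-\frac iD\Big)a_i\zeta^i$$

has valuation $-(D-1)$. Every other critical value has nonnegative valuation. So $\zeta$ shares its critical value with no other critical point.

Since $P'$ is irreducible in characteristic zero, its roots are simple and the Galois group permutes them transitively. Hence no two critical points share a value, and $\Delta_{L,t}\ne0$. □
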